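# AN OPTIMAL CLUSTERING METHOD FOR STOCHASTIC GLOBAL OPTIMIZATION IN DIMENSION EIGHT AND HIGHER

Claude

*Autonomous unpublished manuscript*

A function with a Lipschitz gradient is to be minimized over the $n$-dimensional unit cube. Its global minimum lies in a basin of measure at least $p$, in which a gradient of norm at most $\varepsilon$ implies an error of at most $\delta$, where $\varepsilon^2\le\delta\le1$. The classical bound for Multistart is of order $1/(p\varepsilon^2)$ evaluations. For $p\ge\varepsilon^n$, we describe a clustering method that needs only $O((p\varepsilon^2)^{-n/(n+2)})$. For each fixed $n\ge8$, and $p$ below a constant depending on $n$, we prove that no stochastic method improves on the better of this method and Grid Search by more than a constant factor in the worst case.

*Key words:* Global optimization, clustering, Multistart, oracle complexity.

## 1. Introduction

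Let $S=[0,1]^n$, and let $f:S\to\mathbb R$ be twice continuously differentiable, with gradient $g$ and minimum value $y_*$. We scale $f$ so that

$$\|g(x)-g(x')\|\le\|x-x'\|\qquad(x,x'\in S).\tag{1}$$

Given $\delta>0$, we want a point with $f(x)\le y_*+\delta$. If nothing else is known, the number of evaluations needed is of order $\delta^{-n/2}$ (Nemirovsky and Yudin, 1983), and a regular grid attains this order.

Stochastic methods are used in the hope that the global minimum has a large basin. *Multistart* exploits this by running a local search from every point of a uniform sample. *Clustering methods* (Becker and Lago, 1970; Törn, 1978) try to obtain the same result more cheaply, by recognizing sample points that would lead to the same minimum.

Rinnooy Kan and Timmer (1987a, 1987b) gave these methods a theory. Their aim was one local search per region of attraction. They proved that suitable methods almost surely start only finitely many searches when sampling goes on indefinitely. Locatelli (1998), Locatelli and Schoen (1999) and Larson and Wild (2018) extended this analysis.

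These results concern a fixed function and a sample size that tends to infinity, and they count local searches. They leave open the question that motivates clustering: how much of the total work of Multistart can be saved, and which method saves the most? We answer it in the worst case for $n\ge8$.

Call $x$ *$\varepsilon$-stationary* if $\|g(x)\|\le\varepsilon$. An *$(\varepsilon,\delta)$-basin* is a connected component $B$ of a set $\{x\in S\mid f(x)<y\}$ that does not meet the boundary of $S$ and satisfies

$$f(x)\le\inf_Bf+\delta\quad\text{for every $\varepsilon$-stationary }x\in B.\tag{2}$$

This is a quantitative form of the basin of Rinnooy Kan and Timmer (1987a). If the closure of a component lies in the interior of $S$ and contains only one stationary point, then for every $\delta>0$ the component satisfies (2) for some $\varepsilon>0$.

Let $\mathcal F(p,\varepsilon,\delta)$ consist of the functions satisfying (1) that have a global minimum in an $(\varepsilon,\delta)$-basin $B$ of Lebesgue measure $m(B)\ge p$. Nothing is assumed about other stationary points. A *method* evaluates $f$ and $g$ at points chosen adaptively, possibly at random. Let $Q(p,\varepsilon,\delta)$ be the least number of evaluations with which some method, for every $f\in\mathcal F(p,\varepsilon,\delta)$, evaluates a point with $f(x)\le y_*+\delta$ with probability at least $\frac12$. Our main result, Theorem 10, is that

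$$Q(p,\varepsilon,\delta)\asymp\min\left\{\delta^{-n/2},\ (p\varepsilon^2)^{-n/(n+2)}\right\}\qquad(\varepsilon^2\le\delta\le1),\tag{3}$$

with constants depending only on $n$. The upper bound holds for all $n$ and $p$. The lower bound is proved for $n\ge8$ and $p\le p_0(n)$.

Thus the bound $1/(p\varepsilon^2)$ for Multistart can be replaced by its $n/(n+2)$-th power. In the stated range, no other use of a large basin does better.

The closest earlier results concern the search for an *arbitrary* stationary point. Vavasis (1993) balanced a grid against steepest descent and obtained the bound $O(\varepsilon^{-2n/(n+2)})$ on the cube. Our method uses the same balance. Bubeck and Mikulincer (2020) improved his exponent. Ou, Paudice and Wang (2027) showed that the optimal randomized exponent is $2n/(n+4)$ for $n\ge6$; their algorithm, like ours, explores components of low grid points. By (3), the exponent of Vavasis is nevertheless the correct one for the global problem when $n\ge8$, $\delta=\varepsilon^2$ and $p$ is a small constant. In particular, our lower bound exceeds the cost of finding a stationary point.

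On all of $\mathbb R^n$, steepest descent is known to be optimal for finding a stationary point when $n\ge7$ (Zhou, Liu and Suzuki, 2026), and up to logarithms when $n\ge6$ (Ou, Paudice and Wang, 2027). The nested random blocks of Section 4.2 and the count of skipped blocks in Section 4.4 follow the scheme of Zhou, Liu and Suzuki. Exits hidden in walls also occur in the work of Ou, Paudice and Wang. We prove the version that we need in full. What is new in our lower bound is a chain of such hard problems that fills a fixed fraction of its domain and can be cut at any link with no effect elsewhere. This makes the costs of the links add up.

Section 2 records the bounds for Multistart and Grid Search. The clustering method is described and analyzed in Section 3. Section 4 contains the lower bound.

## 2. Multistart and Grid Search

Our local search procedure $P$ repeats the step $x\mapsto x-g(x)$. It stops at the first $\varepsilon$-stationary point, and it is abandoned if the next iterate lies outside $S$. By (1),

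$$f(x-\alpha g(x))\le f(x)-(\alpha-\tfrac12\alpha^2)\|g(x)\|^2\qquad(0\le\alpha\le1),$$

as long as the argument is in $S$. So every step lowers $f$ by more than $\varepsilon^2/2$.

Let $L_x$ be the component of $\{x'\in S\mid f(x')\le f(x)\}$ that contains $x$. The polygon traced by $P$ from $x$ stays in $L_x$. If $L_x$ misses the boundary of $S$, the search is never abandoned. If $x$ lies in a basin $B$, then $L_x\subset B$.

For a positive integer $k$, consider the grid $S\cap k^{-1}\mathbb Z^n$, and put $\eta=n/k^2$. Order the grid points by function value, with a fixed rule for ties. Let $v(x)$ be the lowest grid point with $\|v(x)-x\|_\infty\le1/k$. Two grid points are *linked at level $y$* if they are the ends of a sequence of grid points with values at most $y$, in which consecutive points are at most $2/k$ apart in the maximum norm.

**Lemma 1.** (i) $f(v(x))\le f(x)+\eta$.

(ii) *If $\|x-x'\|_\infty\le2/k$, then $f\le\max\{f(x),f(x')\}+\eta$ on the segment $[x,x']$.*

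(iii) *If a grid point $w$ is joined to $x$ by a path on which $f\le y$, then $w$ is linked to $v(x)$ at level $y+\eta$. If $x$ is a grid point, $w$ is also linked to $x$ at that level.*

**Proof.** Write $x=\sum\lambda_vv$ as a convex combination of the vertices of a grid cell. By (1),
$$\sum\lambda_vf(v)\le f(x)+\tfrac12\sum\lambda_v\|v-x\|^2\le f(x)+\eta,$$
which gives (i). On a segment, $f$ exceeds its linear interpolant by at most $\|x-x'\|^2/8$, which gives (ii).

For (iii), choose points along the path with consecutive distances less than $1/k$, and apply $v$ to each. Consecutive images are grid points less than $3/k$ apart, hence at most $2/k$ apart. Their values are bounded by (i). $\square$

**Proposition 2.** *On $\mathcal F(p,\varepsilon,\delta)$, Grid Search succeeds with $(\sqrt{n/\delta}+2)^n$ evaluations. Multistart succeeds with probability at least $\frac12$ using $(n/\varepsilon^2+1)/p$ evaluations.*

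**Proof.** For Grid Search, use Lemma 1(i) with $k=\lceil\sqrt{n/\delta}\,\rceil$.

A uniform sample of $\lfloor1/p\rfloor$ points misses $B$ with probability at most $(1-p)^{\lfloor1/p\rfloor}\le\frac12$. Since the global minimum is an interior point, $f\le y_*+n/2$ on $S$. So every search takes at most $n/\varepsilon^2$ steps. A search started in $B$ succeeds by (2). $\square$

## 3. A clustering method

The grid determines the level sets of $f$ only up to an error $\eta$ in the level. We therefore first let each sample point descend by a multiple of $\eta$. This is Törn's *concentration*, and it creates a margin within which linking is safe. The point is then replaced by the lowest point of its cluster, from which little descent remains.

Let $\varepsilon\le1$, and let the sample be $x_1,\dots,x_N$, where $1\le N\le\varepsilon^{-n}$. Put

$$\Lambda=(N/\varepsilon^2)^{1/(n+2)},\qquad k=\max\{1,\lfloor\Lambda\rfloor-1\}.$$

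**Concentrated Linkage**

*Step 1* (Evaluate grid). Evaluate $f$ at all grid points.

*Step 2* (Concentrate). Apply $P$ to each $x_i$. Interrupt it at the first iterate $x_i'$ with $f(x_i')\le f(x_i)-5\eta$. If $P$ stops or is abandoned earlier, $x_i$ needs no further treatment.

*Step 3* (Form clusters). For each interrupted search, let $C_i$ be the set of grid points linked to $v(x_i')$ at level $f(v(x_i'))+3\eta$. Let $w_i$ be the lowest point of $C_i$.

*Step 4* (Local phase). Apply $P$ once to each distinct point among the $w_i$. The best point evaluated is the candidate solution.

**Theorem 3.** *For every $f$ satisfying (1) and every sample of size $N\le\varepsilon^{-n}$, Concentrated Linkage has the following properties.*

(i) *It uses at most $2^n+127n(N/\varepsilon^2)^{n/(n+2)}$ evaluations.*

(ii) *It finds an $\varepsilon$-stationary point in every set $L_{x_i}$ that misses the boundary of $S$.*

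(iii) *Step 4 starts at most one search in any $(\varepsilon,\delta)$-basin with $\delta\le\eta$.*

**Proof.** We begin with Step 4. Since $f(w_i)\le f(v(x_i'))$, every grid point linked to $w_i$ at level $f(w_i)+3\eta$ belongs to $C_i$. Hence

$$w_i\text{ is the lowest grid point linked to }w_i\text{ at level }f(w_i)+3\eta.\tag{4}$$

Let $z$ be an iterate of the search from $w_i$. By Lemma 1(iii), $v(z)$ is linked to $w_i$ at level $f(w_i)+\eta$. By (4) and Lemma 1(i),

$$f(w_i)\le f(v(z))\le f(z)+\eta.\tag{5}$$

So this search takes at most $2\eta/\varepsilon^2$ steps.

(i) Step 2 uses at most $10\eta/\varepsilon^2+2$ evaluations per sample point, and Step 3 uses none. Since $\Lambda/3\le k\le\Lambda\le1/\varepsilon$, we have $\varepsilon^2\le\eta\le9n/\Lambda^2$. Steps 2 and 4 together therefore cost at most $14N\eta/\varepsilon^2\le126n\Lambda^n$. Step 1 costs $(k+1)^n\le2^n+\Lambda^n$.

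(ii) This is clear if the search from $x_i$ is not interrupted. Otherwise $f(v(x_i'))\le f(x_i)-4\eta$, so the points of $C_i$ have values at most $f(x_i)-\eta$. By Lemma 1(ii), $f\le f(x_i)$ on the polygon that runs from $x_i'$ to $v(x_i')$ and then through $C_i$ to $w_i$. Thus $w_i\in L_{x_i}$, and the search from $w_i$ ends at an $\varepsilon$-stationary point of $L_{x_i}$.

(iii) Let $w_i,w_j$ lie in such a basin $B$, and put $y_B=\inf_Bf$. By (2) and (5), both have values at most $y_B+2\eta$. Join them by a path in $B$, and move this path by the flow $\dot x=-g(x)$.

The flow stays in $B$. By (2), it lowers $f$ at a rate above $\varepsilon^2$ wherever $f>y_B+\delta$. After a finite time the whole path therefore has values at most $y_B+\delta$. Adding the trajectories of its two ends, we obtain a path from $w_i$ to $w_j$ on which $f\le y_B+2\eta$.

By Lemma 1(iii), the two points are linked at level $y_B+3\eta$. This level is at most $f(w_i)+3\eta$ and at most $f(w_j)+3\eta$. Applying (4) to both points gives $w_i=w_j$. $\square$

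Part (ii) says that the method reaches the bottom, within $\delta$, of every $(\varepsilon,\delta)$-basin that contains a sample point. By part (i), the average cost per sample point decreases as the sample grows.

## 4. A lower bound

From now on $n\ge8$, and $c,C$ denote positive constants that depend only on $n$. We first work on $\mathbb R^n$, in units in which the gradient tolerance is a constant.

The hard function consists of many flat *plates*, separated by high walls. Each plate drains to its tip. From there a narrow descending path leads to a *gate* through the wall, and on into the next plate. Finding the gate will be equally expensive whether one follows the path or searches the wall.

One gate is then replaced by a dead end that contains the global minimum. All plates upstream of it form the basin. The plates downstream are unchanged, so a method must inspect a fixed fraction of all gates.

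### 4.1. Sources

Fix a large number $r$. A *source* is a pair $(z,a)$, with *position* $z\in\mathbb R^n$ and *level* $a\ge-r^2/2$. We often denote it by $z$. For a compact set $\Sigma$ of sources, define

$$u(x)=\min\Big\{0,\ \min_{(z,a)\in\Sigma}\big(a+\tfrac12\|x-z\|^2\big)\Big\},\qquad F(x)=\max_{x'}\big(u(x')-\|x-x'\|^2\big).\tag{6}$$

This is the regularization of Lasry and Lions (1986). The maximand is strongly concave, so it has a unique maximizer $\hat x$. A source is *active* at $x$ if $a+\frac12\|\hat x-z\|^2=u(\hat x)$. The point $x$ *uses* a source if that source is active at some point within distance $1$ of $x$.

**Lemma 4.** (i) *$\nabla F(x)=2(\hat x-x)$, and $\nabla F$ has Lipschitz constant $2$. Moreover $u(x)\le F(x)\le\min\{0,a+\|x-z\|^2\}$ for every source $(z,a)$.*

(ii) *$\nabla F(x)$ is a convex combination of the vectors $\hat x-z$ with $z$ active, to which $0$ is added if $u(\hat x)=0$. Each active source satisfies $\|\hat x-z\|\le r$. Hence $\|\nabla F\|\le r$, and $x$ uses only sources at distance less than $2r$.*

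(iii) *Replacing $\Sigma$ by a compact subset that contains all sources used by $x$ changes neither the set of these sources nor the values of $F$ on the unit ball around $x$.*

**Proof.** The function $F(x)+\|x\|^2$ is a maximum of affine functions. The function

$$F(x)-\|x\|^2=\max_{x'}\big(u(x')-\tfrac12\|x'\|^2-\tfrac12\|x'-2x\|^2\big)$$

is concave, because the maximand is jointly concave. So $F$ has a $2$-Lipschitz gradient. The function $u(\hat x)-\|\cdot-\hat x\|^2$ touches $F$ from below at $x$, which identifies the gradient. The bounds in (i) follow by taking $x'=x$, and by maximizing over $x'$ for each member of the minimum separately.

The maximand in (6) is the minimum of a compact family of smooth concave functions. A point maximizes it if and only if $0$ lies in the convex hull of the gradients of the members that attain the minimum there. This is the first claim of (ii). The other claims follow from $u\le0$ and $a\ge-r^2/2$. The optimality condition is unaffected by deleting inactive sources, which gives (iii). $\square$

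### 4.2. Stages and chains

Write points as $(\tau,\zeta)\in\mathbb R\times\mathbb R^{n-1}$. We call the first coordinate *time* and the last coordinate *height*. Their unit vectors are $e_1$ and $e_n$.

We fix a large constant $X$ and a small constant $\kappa$, both depending only on $n$. We then take $A$ sufficiently large, and put

$$r^{n-1}=\kappa A^{n-2}.\tag{7}$$

Thus $r\ge A^{0.85}$ and $r/A\to0$. Define $T_J=A$ and $T_{j-1}=T_j^{0.8}$, where $J$ is chosen so that $X\le T_0<X^{5/4}$. Put

$$R_j=T_j^{0.79},\qquad\Delta_j=T_j^{0.795},\qquad q_j=\left\lfloor\frac{T_j-2\Delta_j}{\Delta_j+T_{j-1}}\right\rfloor.$$

We use two kinds of sets of sources.

- A *path* is the graph of a piecewise linear function $\gamma$. Its source at $(\tau,\gamma(\tau))$ has level $-\tau$.
- A *room* with *tip* $(t_0,\zeta_0)$, duration $T$ and radius $R$ is the convex set
$$\{(\tau,\zeta)\mid t_0\le\tau\le t_0+T,\ \|\zeta-\zeta_0\|\le\min(\tau-t_0,R)\}.$$
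Its source at $(\tau,\zeta)$ has level $\tau-2t_0$.

Thus a path descends with time, whereas a room descends towards its tip. Every such source has level at least $-\tau$.

**Blocks.** A *block of order $j$* starts at a point $(t_0,\zeta_0)$ of the path and lasts for time $T_j$. In a block of order $0$, $\gamma$ is constant.

For $j\ge1$, draw independent *offsets* $\theta_1,\dots,\theta_{q_j+1}$, uniformly from the ball of radius $R_j$ around $0$ in $\mathbb R^{n-1}$. For $\ell=1,\dots,q_j$, the path moves linearly to $\zeta_0+\theta_\ell$ in time $\Delta_j$; we call such a move a *transit*. It then runs through an independent block of order $j-1$, called a *child*. After the last child, it makes a transit to $\zeta_0+\theta_{q_j+1}$ and stays there for the remaining time, which is at least $\Delta_j$. The block also has a room, with tip $(t_0,\zeta_0)$, duration $T_j$ and radius $8R_j$.

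For large $X$, induction shows that the path stays within $2R_j$ of $\zeta_0$ and has slope at most $1/100$. The number of blocks of order $0$ in a block of order $J$ is

$$M=\prod_{j=1}^Jq_j\ge\frac A{T_0}\prod_{j=1}^J\big(1-CT_j^{-0.005}\big)\ge\frac A{2T_0}.\tag{8}$$

**Stages.** A *stage* consists of one path, the rooms of its blocks, and a plate. The path has five parts.

1. For $-2r\le\tau\le A$, $\gamma=0$.
2. For $A\le\tau\le2A$, it runs through a block of order $J$.
3. For $2A\le\tau\le3A$, it moves linearly to a point $\theta_G$. This point is uniform in the $(n-2)$-dimensional ball of radius $A/200$ around $0$ at height $0$.
4. It stays at $\theta_G$ until a time $t_G$, which is uniform in $[3A,4A]$.
5. It rises in the direction $d=e_1+e_n/100$ until it reaches height $20r$. This segment is the *gate*.

The whole path has slope at most $1/100$ and ends before time $5A$. The *plate* is the room with tip $0$, duration $6A$ and infinite radius, restricted to heights in $[-10r,10r]$. Apart from the plate and the gate, all sources of the stage have heights in $[-r,r]$.

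**Chains.** A *chain* consists of $K=\lfloor r^2/(200A)\rfloor$ independent stages. Stage $s$ is raised in height by $30rs$, and its levels are lowered by $r^2/16+12As$. Each gate then ends on the bottom face of the next plate. The gate of the last stage is cut off at height $15r$ relative to that stage. All levels lie in $[-r^2/4,-r^2/16]$.

Let $\Sigma_0$ consist of $N$ independent chains, stacked so that the spacing $30r$ between stages continues. The chains differ by translations in height, and use the same levels.

A stage $\sigma$ is *eligible* if its number within its chain is at least $K/2$. For such a stage, obtain $\Sigma_\sigma$ from $\Sigma_0$ in two steps. Cut off the gate of $\sigma$ at relative height $15r$. Then add, at its new end $z_\sigma$, a source of level $-r^2/2$, called the *pit*.

When we discuss a single stage, heights and levels are measured relative to that stage.

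### 4.3. The basin of the pit

**Lemma 5.** *Let $F$ be defined by $\Sigma_\sigma$, and let $B$ be the component of $\{F<-r^2/32\}$ that contains $z_\sigma$.*

(i) *$B$ contains a connected set through $z_\sigma$, of measure at least $cr^{n+2}$, on which $F\le-r^2/16$.*

(ii) *$F(x)\ge\min\{-r^2/4,\ -r^2/2+\frac12\|x-z_\sigma\|^2\}$ for all $x$, and $F(x)=-r^2/2+\|x-z_\sigma\|^2$ if $\|x-z_\sigma\|\le2$.*

(iii) *$\|\nabla F(x)\|\ge1/11$ if $x\in B$ and $\|x-z_\sigma\|\ge1/22$.*

**Proof.** Let $G$ be the set of positions of the sources in stage $\sigma$ and in the earlier stages of its chain. It is connected, and $F\le-r^2/16$ on $G$ by Lemma 4(i). It contains at least $K/2$ plates, each of measure at least $cA^{n-1}r$. With (7), this proves (i).

The lower bound in (ii) follows from $F\ge u$. The equality follows from Lemma 4(i) and the choice $x'=2x-z_\sigma$ in (6).

To prove (iii), let $x\in B$. If $u(\hat x)=0$, then $\|\nabla F(x)\|=2\sqrt{-F(x)}>1$. So assume that $u(\hat x)<0$.

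All sources outside $G$ are at distance at least $5r$ from $G$. Since $B$ is connected and contained in $\{u<0\}$, it lies within distance $r$ of $G$. Hence all sources active at $x$ lie in $G$. By Lemma 4(ii), it suffices to find a vector $v\ne0$ with

$$\langle\hat x-z,v\rangle\ge\|v\|/11\quad\text{for every active }z.\tag{9}$$

We use two optimality conditions. The final point of a path in $G$ is never active, because a lower source has the same position. So an active path source, with forward tangent $(1,\gamma')$, satisfies

$$\langle\hat x-z,(1,\gamma')\rangle\le-1,\tag{10}$$

with equality in the interior of a segment. An active source in a room or plate satisfies

$$\hat x-z=e_1+\nu,\tag{11}$$

where $\nu$ is in the outward normal cone at $z$. A tip coincides, in position and level, with a path source, and we count it as one.

Each room, plate or segment contains at most one active source, by strict convexity. Suppose that the only active source is a plate source $z$ other than the tip. Then (9) holds with $v$ the vector from the tip to $z$, because $\langle\nu,v\rangle\ge0$ and $\langle e_1,v\rangle\ge\|v\|/\sqrt2$. We exclude this case from now on.

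Choose the stage relative to which the height $h$ of $\hat x$ lies in $[-8r,22r)$.

*Case 1: $h\le8r$.* All active sources belong to this stage, and none lies on the top or bottom face of the plate. Write $\hat x=(t,\xi)$. If $t<-r$, only the first segment of the path can be active, and $v=-e_1$ satisfies (9) by (10).

Otherwise $\gamma$ is defined on $[t-r,t+r]$. Indeed, some source outside the plate is active, its height is at most $9r$, and the path continues for more than $2r$ time units after it.

Put $D=\|\xi-\gamma(t)\|$ and $D_+=\max\{D,1\}$. Compare an active source $z=(\tau,\zeta)$, whose level is at least $-\tau$, with the path source at time $t$. This gives $(\tau-t-1)^2+\|\xi-\zeta\|^2\le D^2+1$, so

$$\|\xi-\zeta\|\le\sqrt2D_+,\qquad|\tau-t|\le2.5D_+.\tag{12}$$

First let $D\le1$. Suppose that $z$ belongs to a room or plate with tip $(t_0,\zeta_0)$, and that $\tau>t_0$. Comparison with the path source at time $\tau$ gives

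$$2(\tau-t_0)\le\tfrac12\big(\|\xi-\gamma(\tau)\|^2-\|\xi-\zeta\|^2\big)\le\|\xi-\gamma(\tau)\|\,\|\zeta-\gamma(\tau)\|\le1.025\cdot1.01\,(\tau-t_0),$$

which is impossible. So only path sources are active. By (10) and (12), they satisfy $\tau-t\ge1-\sqrt2/100$. Hence $v=-e_1$ satisfies (9).

Now let $D>1$. Put $\omega=(\xi-\gamma(t))/D$ and $v=(1/10,\omega)$. For a path source, (12) gives

$$\langle\hat x-z,v\rangle\ge D-0.11\,|\tau-t|\ge0.7.$$

For a room or plate source other than the tip, write $\nu=(\nu_1,\nu')$ in (11), and put $\alpha=\|\nu'\|$. The shape of the room gives $\nu_1\ge-\alpha$.

If $\alpha>0$, then $\|\zeta-\zeta_0\|=\min(\tau-t_0,R)$, where $R$ is the radius of the room. Moreover $\nu'=\alpha\omega'$, where $\omega'$ is the unit vector along $\zeta-\zeta_0$. Thus $\xi-\zeta_0=U\omega'$ with $U\ge\|\zeta-\zeta_0\|$. By construction, $\|\gamma(\tau)-\zeta_0\|\le\frac14\min(\tau-t_0,R)$. So $V=\|\gamma(t)-\zeta_0\|$ satisfies

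$$V\le\tfrac14U+\tfrac1{40}D\le\tfrac14U+\tfrac1{40}(U+V).$$

This gives $V\le U/3$, and therefore $\langle\omega',\omega\rangle\ge(U-V)/(U+V)\ge\frac12$. Whether or not $\alpha=0$, we obtain

$$\langle\hat x-z,v\rangle\ge\tfrac1{10}(1-\alpha)+\tfrac12\alpha\ge\tfrac1{10}.$$

Since $\|v\|<1.01$, (9) holds.

In the remaining cases, if only a gate source is active, then $v=-d$ satisfies (9) by (10). An active gate source $z_G$ always satisfies $\langle\hat x-z_G,d\rangle=-1$.

*Case 2: $8r<h\le12r$.* It remains to consider an active gate source $z_G$ together with an active source $z_P$ of the plate of this stage. Since $z_P$ is within $2r$ of the gate, the only boundary on which it can lie is the top face. So $\hat x-z_P=e_1+\beta e_n$ with $\beta\ge0$.

The level of $z_P$ exceeds that of $z_G$ by at least $A$, so $\|\hat x-z_G\|\ge\sqrt{2A}$. Take $v=100d+(\hat x-z_G)/\|\hat x-z_G\|$. Then $\|v\|\le102$, and

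$$\langle\hat x-z_G,v\rangle\ge\sqrt{2A}-100,\qquad\langle\hat x-z_P,v\rangle\ge(100+\beta)-(1+\beta)=99.$$

*Case 3: $12r<h<18r$.* Only the gate and the pit can be active. If both are, then $z_\sigma-z_G$ is a positive multiple of $d$, and $v=-d$ satisfies (9). If only the pit is active, then $2(\hat x-x)=\hat x-z_\sigma$. Hence $\nabla F(x)=2(x-z_\sigma)$, and (iii) holds directly.

*Case 4: $18r\le h<22r$.* It remains to consider an active gate source $z_G$ together with an active source $z_P$ of the next plate. Now $\hat x-z_P=e_1-\beta e_n$ with $\beta\ge0$.

The level of $z_G$ is at least $-5A$, and that of $z_P$ is at most $-6A$. Hence $1+\beta^2\ge2A$. So $\langle\hat x-z_P,-d\rangle=\beta/100-1\ge1$, and $v=-d$ satisfies (9). $\square$

### 4.4. The search for a gate

We now work with $\Sigma_0$, and we allow a more generous oracle: a *query* at $x$ returns $F$ on the whole unit ball around $x$. Our first lemma shows that a source inside a room can be seen only from nearby.

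**Lemma 6.** *Let $z$ be a source of a stage, at a height in $[-r,r]$. Suppose that the ball of radius $w$ around $z$ lies in a room or plate of that stage with duration $T$, where $3\sqrt T\le w\le r$. Then $z$ is used only by points within distance $2w$.*

**Proof.** Let the room end at time $t_1$. Its levels are at most $-t_1+2T$, and the level of $z$ is at least $-t_1$. Let $z$ be active at $x$.

Suppose that $\|\hat x-z\|\ge w$. Take the room source at distance $w$ from $z$ in the direction of $\hat x$. Its value in the minimum (6) is smaller than that of $z$ by at least $\frac12w^2-2T>0$, a contradiction. So $\|\hat x-z\|<w$. In particular $\hat x$ lies in the room, and $u(\hat x)\le-t_1+2T$.

Any source $z'$ active at $x$ has height at most $3r$ in absolute value, so it belongs to the same stage. Put $b=\|\hat x-z'\|$. The level of $z'$ is at least $-t_1-b$. Hence $\frac12b^2-b\le2T$, which gives $b\le w$.

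By Lemma 4, $\|x-\hat x\|\le w/2$. So $\|x-z\|\le3w/2$, and a point that uses $z$ is within $3w/2+1\le2w$ of it. $\square$

Fix one stage, and fix the random choices in all other stages. Number the offsets of this stage in the time order of their transits, and divide the stage into closed *items* as follows.

- Item $0$ consists of the plate, the room of the block of order $J$, and the path up to time $A$.
- Item $i$ consists of the transit to the $i$-th offset and one further piece. This is the room of the child that starts there, or the whole child if it has order $0$. If the offset is the last of its block, it is the final straight part of that block.
- The last item is the path from time $2A$ onwards.

Items $0,\dots,i$ are determined by the first $i$ offsets. The offsets of a block of order $j$ and of its descendants generate at most $T_j$ items.

A point *finds the gate* if it is within distance $2r$ of the gate. It *touches* an item if it uses one of its sources. A point that finds the gate is also said to touch the last item.

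**Lemma 7.** *Let item $i+1$ be generated by an offset of a block of order $j$, and let $x=(t,\xi)$ be fixed. Given the first $i$ offsets, the probability that $x$ touches an item with index above $i+1$ is at most*

$$\pi_j=C\big(T_j^{-1.1}+\kappa/A\big),$$

*where $C$ does not depend on $X$ or $\kappa$.*

**Proof.** For $j\le l\le J$, let $b_l$ be the block of order $l$ that contains or equals the block in question. The starting points of the $b_l$ are known. Let $W_l$ be the time interval from the end of the first transit of $b_l$ with an unknown offset to the end of $b_l$.

Every source in an item with index above $i+1$ is of one of three kinds.

(a) Its time is in $W_l$ for some $l$, and it lies on the path or in the room of a descendant of $b_l$.

(b) It lies on the transit that follows $b_l$, for some $l<J$.

(c) It lies in the last item.

In (a) and (b), the ball of radius $R_{l-1}$ around the source lies in the room of $b_{l+1}$, or in the plate if $l=J$. Indeed, for $l<J$ the source is within $3R_{l+1}$ of the axis of that room, and its time is at least $\Delta_{l+1}$ away from both ends. Furthermore,

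$$R_{l-1}=T_{l+1}^{0.5056}\ge3\sqrt{T_{l+1}}\quad(l<J),\qquad R_{J-1}=A^{0.632}\ge3\sqrt{6A}.$$

By Lemma 6, $x$ can use such a source only if it is within $2R_{l-1}$ of it.

Consider (a). Let $\zeta_0$ and $\theta_1,\theta_2,\dots$ be the starting position and the offsets of $b_l$. Define $\bar\gamma$ on $W_l$ to be $\zeta_0+\theta_\ell$ during child $\ell$, to be $\zeta_0+\theta_{q_l+1}$ during the final straight part, and to be linear in between. Every source $(\tau,\zeta)$ of kind (a) has $\|\zeta-\bar\gamma(\tau)\|\le8R_{l-1}$.

Let $t'$ be the point of $W_l$ nearest to $t$. If $x$ uses such a source, then $\|\xi-\bar\gamma(t')\|\le12R_{l-1}$. Now $\bar\gamma(t')-\zeta_0$ is a convex combination, with fixed weights, of at most two unknown offsets. One of the weights is at least $\frac12$. Conditioning on the other offset bounds the probability by

$$(24R_{l-1}/R_l)^{n-1}\le CT_l^{-0.158(n-1)}\le CT_l^{-1.1}.$$

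The same argument applies to (b). One end of this transit is determined by the last offset of $b_l$, and the other by an offset of $b_{l+1}$. Both are unknown, and both range over balls of radius at least $R_l$.

In (c), consider first the part before the gate, with its straight piece extended to time $4A$. Lemma 6 applies with the plate and $w=R_{J-1}$. At a given time, the position is a convex combination of the last offset of $b_J$ and $\theta_G$. The probability is therefore at most

$$C(R_{J-1}/R_J)^{n-1}+C(R_{J-1}/A)^{n-2}\le CA^{-1.1}.$$

Finally, finding the gate confines $\theta_G$ to a ball of radius $2r$, and $t_G$ to an interval of length $2004r$. By (7), this has probability at most $C(r/A)^{n-1}=C\kappa/A$. Summing over $l\ge j$ completes the proof. $\square$

Since $T_j\ge X^{(5/4)^j}$ and $\sum_jT_j\le2A$, we can fix $X$ and $\kappa$ so that

$$\sum_{j=1}^JT_j\pi_j\le\frac1{100}.\tag{13}$$

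Call a query *relevant* to the stage if its relative height lies in $[-12r,22r]$. Other queries use no source of the stage and do not find its gate.

**Lemma 8.** *For any deterministic method with a finite number of queries, the probability that one of its first $M/2$ relevant queries finds the gate is at most $1/50$.*

**Proof.** Keep a counter, which starts at $0$. At each relevant query, increase it by one, or set it to the largest index of an item touched if that is larger. An index is *skipped* if it lies strictly between two successive values of the counter.

For a given $i$, consider also the run of the method in which all items after item $i$ are absent. This run depends only on the first $i$ offsets. By Lemma 4(iii), the two runs have the same answers and counters as long as the true counter is at most $i$. They therefore also agree on the next relevant query.

Fix a block of order $0$, and let $i_0$ be the item that contains it. For $1\le j\le J$, let $i_j$ be the item that contains the room of its ancestor of order $j$. Then $0=i_J<\dots<i_0$.

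Suppose that $i_0$ is skipped, and take the largest $j$ for which $i_{j-1}$ is skipped. Then $i_j$ is a value of the counter. Put $i=i_{j-1}-1$. The query that skips $i_{j-1}$ is made with the counter in $[i_j,i]$, and it touches an item with index above $i+1$.

In the run without the items after $i$, at most $T_j$ relevant queries are made with the counter in $[i_j,i]$. Each of them is a function of the first $i$ offsets. By Lemma 7, the event for this $j$ has probability at most $T_j\pi_j$. By (13), $i_0$ is skipped with probability at most $1/100$.

If one of the first $M/2$ relevant queries finds the gate, then at least $M/2$ of the $M$ indices of the form $i_0$ are skipped. Markov's inequality completes the proof. $\square$

We can now add up the costs of the stages. Let $\sigma$ be uniform among the eligible stages, of which there are at least $NK/2$. Run a deterministic method with $Q$ queries on $\Sigma_0$.

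Each query is relevant to at most two stages. So at most $4Q/M$ stages receive more than $M/2$ relevant queries. By Lemma 8, the gate of $\sigma$ is found with probability at most

$$\frac1{50}+\frac{8Q}{MNK}.\tag{14}$$

A query farther than $2r$ from that gate uses neither the gate nor the pit. By Lemma 4(iii), it receives the same answer from $\Sigma_0$ and from $\Sigma_\sigma$. Hence (14) also bounds the probability that the method, run on $\Sigma_\sigma$, comes within $2r$ of $z_\sigma$.

By (8), $MK\ge cr^2$. Averaging over the random choices of the method, we conclude:

$$\text{a stochastic method that comes within $2r$ of the pit with probability at least $\tfrac12$ needs }Q\ge cNr^2.\tag{15}$$

### 4.5. Transfer to the cube

The sources occupy a long cylinder, which we fold into a cube of comparable volume.

**Lemma 9.** *For $0<w\le\ell$, the cylinder $\{\|(x_1,\dots,x_{n-1})\|<w,\ 0<x_n<\ell\}$ has a smooth embedding $\Phi$ into the interior of a cube of volume at most $Cw^{n-1}\ell$, such that*

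$$\|D\Phi\|\le1.1,\qquad\|D\Phi^{-1}\|\le1.1,\qquad\|D^2\Phi^{-1}\|\le C/w.$$

**Proof.** By scaling, let $w=1$. Take a cubic array of $(\lceil\ell^{1/n}\rceil+1)^n$ points with a large spacing $H$. Traverse it row by row along lattice edges, reversing direction in each new row. Round every corner by the same smooth planar arc, within distance $H/4$ of the corner.

This gives a unit speed curve $\Gamma$ of length at least $\ell$, with $\|\Gamma''\|\le C/H$ and $\|\Gamma'''\|\le C/H^2$. Up to similarity, only finitely many local shapes occur. Hence its normal tube of radius $cH$ is embedded.

Let $E_1,\dots,E_{n-1}$ be an orthonormal normal frame along $\Gamma$ with $E_i'=-\langle E_i,\Gamma''\rangle\Gamma'$, and put

$$\Phi(x)=\Gamma(x_n)+\sum_{i<n}x_iE_i(x_n).$$

The columns of $D\Phi$ are $E_1,\dots,E_{n-1}$ and $(1+O(1/H))\Gamma'$, and $D^2\Phi=O(1/H)$. It suffices to take for $H$ a large constant. $\square$

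**Theorem 10.** *Let $0<\varepsilon^2\le\delta\le1$ and $0<p\le1$, and put*

$$\mu=\min\big\{\delta^{-1/2},\ (p\varepsilon^2)^{-1/(n+2)}\big\}.$$

*For every $n$, $Q(p,\varepsilon,\delta)\le C\mu^n$. For every $n\ge8$ there is a $p_0>0$ such that $Q(p,\varepsilon,\delta)\ge c\mu^n$ whenever $p\le p_0$. The constants depend only on $n$. The lower bound remains valid if $f$ is infinitely differentiable and each evaluation returns all its derivatives.*

**Proof.** *Upper bound.* If $\mu=\delta^{-1/2}$, use Grid Search. Otherwise $p\ge\varepsilon^n$, and we apply Concentrated Linkage to a uniform sample of size $\lfloor1/p\rfloor$. The sample meets the basin with probability at least $\frac12$. Theorem 3 and (2) give the result.

*The hard functions.* Let $F$ be defined by $\Sigma_\sigma$. Let $\tilde F$ be its convolution with a smooth even probability density supported in the ball of radius $10^{-3}$. Then

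$$|\tilde F-F|\le10^{-6},\qquad\|\nabla\tilde F-\nabla F\|\le0.002,\qquad\|D^2\tilde F\|\le2,\qquad\|\nabla\tilde F\|\le r.$$

The support of $\tilde F$ is a compact subset of the cylinder of Lemma 9, with $w=10A$ and $\ell=30r(NK+1)$. Here $\ell\ge w$ for large $A$. By (7), this cylinder folds into $[0,\rho]^n$, where

$$\rho^n=C_1Nr^{n+2}\tag{16}$$

for a suitable constant $C_1$. Define

$$f(x)=\frac{\tilde F(\Phi^{-1}(\rho x))}{3\rho^2}$$

if $\rho x$ is in the image of $\Phi$, and $f(x)=0$ elsewhere in $S$. This function is infinitely differentiable. Its Hessian has norm at most $(2\cdot1.1^2+Cr/A)/3\le1$. One query to $F$ determines all derivatives of $f$ at a point.

*The basin.* Let $\tilde B$ be the component of $\{\tilde F<-r^2/20\}$ that contains $z_\sigma$. It is contained in the set $B$ of Lemma 5, and it contains the connected set of Lemma 5(i). By Lemma 5(ii), it also contains the global minimum of $\tilde F$. Its image in $S$ is a component of a strict level set of $f$. This image misses the boundary of $S$ and has measure at least $c_1/N$, for a constant $c_1>0$.

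Suppose that $\rho\le1/(40\varepsilon)$. At a point of $\tilde B$ whose image is $\varepsilon$-stationary, we have

$$\|\nabla\tilde F\|\le3.3\rho\varepsilon\le0.0825,$$

and so $\|\nabla F\|<1/11$. By Lemma 5(iii), this point is within $1/22$ of $z_\sigma$. There $\tilde F$ equals $\|\cdot-z_\sigma\|^2$ plus a constant. In particular, $z_\sigma$ is the only stationary point in $\tilde B$, and hence is the global minimum. At the point under consideration,

$$f-y_*=\frac{\|\nabla\tilde F\|^2}{12\rho^2}\le0.91\,\varepsilon^2<\delta.$$

Thus $f\in\mathcal F(p,\varepsilon,\delta)$, provided that $N\le c_1/p$.

By Lemma 5(ii), $f\ge y_*+r^2/(13\rho^2)$ at every point of $S$ that does not correspond to a point within $2r$ of $z_\sigma$. So (15) gives $Q(p,\varepsilon,\delta)\ge cNr^2$, whenever $r$ is sufficiently large and

$$\rho\le\frac1{40\varepsilon},\qquad N\le\frac{c_1}p,\qquad\frac{r^2}{13\rho^2}>\delta.\tag{17}$$

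*Choice of parameters.* For a small constant $c_2>0$, put

$$\lambda=c_2\mu,\qquad N=\left\lceil\frac{1600\,\varepsilon^2\lambda^{n+2}}{C_1}\right\rceil,\qquad r^2=\frac{\lambda^n}{C_1N},\qquad\rho=\lambda r,$$

and let $A$ be determined by (7). Then (16) holds, and $\rho\le1/(40\varepsilon)$.

Since $\lambda^{n+2}\le c_2^{n+2}/(p\varepsilon^2)$, we have $N\le c_1/p$ if $c_2$ and $p_0$ are small. Since $\lambda^2\le c_2^2/\delta$, the last condition in (17) holds as well.

It remains to check that $r$ is large. If $N\ge2$, then $r^2\ge1/(3200\varepsilon^2\lambda^2)\ge1/(3200c_2^2)$, which is large when $c_2$ is small. If $N=1$, then $r^2=\lambda^n/C_1$. This is large unless $\mu$ is bounded by a constant, and in that case the claim follows from $Q\ge1$.

In all other cases, $Q(p,\varepsilon,\delta)\ge cNr^2=c\lambda^n/C_1$, as required. $\square$

## 5. Concluding remarks

For $n\ge8$ and $p\le p_0$, Theorem 10 determines what a large basin is worth. If $\delta\ge(p\varepsilon^2)^{2/(n+2)}$, it does not improve on the order of Grid Search. For smaller $\delta\ge\varepsilon^2$, concentration followed by linkage is optimal. In that range, with $N=\lfloor1/p\rfloor$, we have $\delta\le\eta$, so Theorem 3(iii) applies and the final phase starts at most one search per basin. The gain over the bound for Multistart is a factor of order $(p\varepsilon^2)^{-2/(n+2)}$. Its exponent tends to zero as the dimension grows, and the lower bound shows that no better clustering rule can prevent this.

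The hard functions are constant on part of $S$, but this is not essential. The estimates for the basin and for the error have room to spare, so one may add a fixed, sufficiently small linear function to all of them. By the theorems of Sard and Fubini, it can be chosen so that almost every hard function has only nondegenerate stationary points. The lower bound therefore also holds under the usual assumption that there are finitely many stationary points.

Three limitations remain. First, we have not determined $Q(p,\varepsilon,\delta)$ for $2\le n\le7$. The finer constructions of Zhou, Liu and Suzuki (2026) and of Ou, Paudice and Wang (2027) may lower the threshold, and the algorithms in the latter paper suggest a smaller exponent for $n\le5$. We prove neither. Second, the method needs a bound on the Lipschitz constant of the gradient, and the constant in the lower bound is extremely small. Third, our guarantee is for basins. The region of attraction of a particular local search procedure can be much larger than the basin. The lower bound carries over to the weaker assumption that only this region is large, but the upper bound is not claimed there.
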